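# Constant-Competitive Age-of-Information Scheduling with Arbitrary Arrivals and Packet-Dependent Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sources send status updates to a monitor, and a scheduler minimizes the weighted age of information (AoI) plus the transmission cost. Generation times are arbitrary. Each packet has its own cost and its own transmission-time distribution, both announced when it is generated, and transmission times are independent. The benchmark is an offline policy that knows all generation times, costs and distributions in advance, but not the realized transmission times. We give two deterministic causal policies. When transmissions can be paused, resumed and restarted, the first is 18-competitive on every horizon, for any number of sources and channels and with no moment assumption. Without preemption, on one channel, the second uses only two moments of each transmission time. It is 42-competitive in the long run against non-preemptive policies, provided the second moments are finite and satisfy a uniform tail condition. The results answer two open questions of Saurav and Vaze and cover the preemptive G/G/1 system that their analysis could not treat. Examples show that no constant ratio exists if the benchmark sees the transmission times, if only the benchmark may preempt, or if non-preemptive packets are tied to one of two channels.

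## I. Introduction

A monitor that tracks many remote sources needs recent information from each. The age of information [1], the time since the newest delivered update was generated, is the standard measure of this. Most guarantees for multi-source AoI scheduling assume that all updates of a source are statistically alike. Video frames, compressed measurements and updates sent at adaptive rates are not: the time and energy they need change from one packet to the next. We show that a causal scheduler can stay within a constant factor of the offline optimum even when an adversary chooses these changes.

### A. Prior Work

In slotted systems with one-slot updates, randomized policies are within a factor 2 of optimal when updates are generated at will [2], and within a factor 4 under Bernoulli arrivals [3]. For renewal arrivals, the factor in [4] depends on the inter-generation distribution. Constant factors are also known for generate-at-will sources whose update length is fixed for each source [5].

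Our starting point is the work of Saurav and Vaze [6]. They study a multi-source G/G/1 system with transmission costs, against an offline policy that knows the generation times. For non-preemptive policies they state the ratio $\max\{4,3+\max_\ell\sigma_\ell^2/\mu_\ell^2\}$, where $\mu_\ell$ and $\sigma_\ell^2$ are the mean and variance of the inter-generation time of source $\ell$. They ask whether a distribution-independent constant is possible. With preemption they treat only exponential service, because aborting slow transmissions changes the service time that a policy experiences. A ratio of 3 for Poisson arrivals is stated in [7]. Example 1 below shows that the two ratios stated in [6] fail when the sources have very different service times.

In [8], the same authors consider one source with arbitrary generation times and arbitrary known sizes. They give a 4-competitive preemptive policy and ask whether a constant is possible for several sources. Recent work on preemption under general service distributions [9]–[11] also concerns one source. Competitive analysis with adversarial channel states appears in [12], [13].

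### B. Considered Problem

We keep the objective, the benchmark and the preemption rules of [6], and remove the stationarity assumptions. Packets arrive at arbitrary times, and every packet may have a different cost and a different service distribution. The model contains the G/G/1 system of [6] and the multi-source version of [8].

### C. Comparison with other Scheduling Problems

Our problem is closely tied to weighted flow time. For that objective, no deterministic online algorithm is constant-competitive, even on one preemptive machine with known sizes [14]. Positive results give the algorithm a faster machine [15] or let it reject jobs that the benchmark must serve [16].

AoI needs neither concession. Suppose a packet advances its source's information by $X$ time units. Delaying it costs an amount proportional to $X$ per unit time, whereas letting a gap of length $X$ open costs an amount proportional to $X^2$. The difference between these two growth rates supplies the slack that extra speed supplies for flow time.

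We borrow several tools. Greedy decisions based on marginal delay, analyzed by pricing the channel at the unfinished weight, are due to Anand, Garg and Kumar [15]. A stochastic version for completion times, with variance-dependent guarantees, is in [17]. Age is represented by a virtual queue in [12]. We also use Smith's rule [18], timeout sequences for restarts [19], and a second-moment blocking term of the kind used for data broadcast [20].

### D. Our Contributions

*1) Policy.* As in [6], our policies have a marking subroutine and a scheduling subroutine. A packet is marked only if the expected cost of adding it to the schedule is at most a fixed multiple of the squared gap that it closes. No statistics of the arrival process are used.

*2) Guarantee.* On one channel, the non-preemptive policy has long-run competitive ratio at most 42 against non-preemptive policies (Theorem 1). This needs finite second moments and the tail condition in Assumption 1. Both hold in the model of [6] when service times have finite variance, and in that model every non-preemptive policy has infinite cost otherwise. This answers the question in [6].

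*3) Preemptive policies.* The preemptive policy is 18-competitive against preemptive policies on every horizon (Theorem 2). It allows arbitrary service distributions and any number of channels, with replication across channels. One special case is the preemptive G/G/1 system of [6]. Another, with deterministic sizes, answers the question in [8].

*4) Remarks on the guarantees.* We know of no earlier constant ratio for several sources with packet-dependent sizes, even deterministic ones. Our constants are larger than those for the special models of [2], [3], [5], [8], and we do not claim that they are tight.

## II. System Model

There are $N$ sources with weights $\rho_\ell>0$, and $W=\sum_\ell\rho_\ell$. The *input* is a sequence of packets $j=1,2,\dots$ with generation times $0\le g_1\le g_2\le\cdots$, finitely many in each bounded interval. Packet $j$ has a source $\ell(j)$, a cost $c_j\ge0$ and a transmission-time distribution $\mathcal D_j$. We write $\rho(j)=\rho_{\ell(j)}$.

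Each fresh transmission of packet $j$ costs $c_j$ when it starts. It needs a positive amount of channel time drawn from $\mathcal D_j$, independently of all other transmissions. A channel carries one packet at a time, and the scheduler sees each delivery when it occurs.

**Definition 1.** A *causal* policy learns $\ell(j)$, $c_j$ and $\mathcal D_j$ at time $g_j$. An *offline* policy knows the whole input at time 0, and may randomize. Neither sees a transmission time in advance, and neither can send a packet before it is generated. Policies make finitely many decisions in bounded time. A *non-preemptive* policy completes every transmission that it starts, without interruption.

The age $\Delta_\ell(t)$ is $t$ minus the largest generation time among the packets of source $\ell$ delivered by time $t$. It equals $t$ if there are none. For a policy $\pi$, let $C_T(\pi)$ be the expected transmission cost up to time $T$, and put

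$$A_T(\pi)=\mathbb E\sum_\ell\rho_\ell\int_0^T\Delta_\ell(t)\,dt,\qquad \Gamma_T(\pi)=A_T(\pi)+C_T(\pi),\qquad \Gamma(\pi)=\limsup_{T\to\infty}\frac{\Gamma_T(\pi)}T .$$

**Remark 1.** The input is fixed in advance. Our finite-horizon bounds hold for every input, so they can be averaged over any random input that is independent of the service draws. The model of [6] has renewal generation times, with $c_j$ and $\mathcal D_j$ determined by the source. Our $\Gamma$ is its weighted sum cost without the factor $1/N$, and with the expectation taken before the limit.

We now fix notation for both analyses. Fix $T$, delete the packets generated after $T$, and run our policy until it has finished with every packet that it marked. This does not change its behavior on $[0,T]$.

Let $\chi_j=1$ if packet $j$ is eventually delivered, at a time $r_j$, and let $\chi_j=0$ otherwise. The *gap* $X_j$ is $g_j-g_k$, where $k<j$ is the last packet of the same source with $\chi_k=1$. If there is no such packet, $X_j=g_j$. Define

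$$w_j=\rho(j)\chi_jX_j,\qquad \beta(t)=\sum_jw_j\mathbf 1\{g_j\le t<r_j\},\qquad \Phi=\sum_jw_j(r_j-g_j)=\int_0^\infty\beta(t)\,dt .$$

Thus $\Phi$ is a weighted flow time and $\beta$ is the unfinished weight. The *virtual age* $\alpha_\ell(t)$ is the age that source $\ell$ would have if every packet with $\chi_j=1$ were delivered at time $g_j$. Put

$$V=\mathbb E\sum_\ell\rho_\ell\int_0^T\alpha_\ell(t)\,dt\le WT^2/2 .$$

We compare with an offline policy $\pi^\star$, run on an independent copy of the service draws. Write $\Delta^\star_\ell$ for its ages, $A^\star=A_T(\pi^\star)$ and $C^\star=C_T(\pi^\star)$. Let $Z_j$ be the time from $g_j$ until $\pi^\star$ delivers $j$, with $Z_j=\infty$ if it does not do so by $T$.

Call $j$ *useful* if $\pi^\star$ delivers it by $T$ and this lowers the age. Among simultaneous deliveries of a source, count only one freshest packet. Let $\mathcal I_j$ be the interval from this delivery until the next useful delivery of the source, or until $T$, and let $I_j$ be its length. On $\mathcal I_j$ we have $\Delta^\star_{\ell(j)}(t)=t-g_j$. Before the first useful delivery of source $\ell$, we have $\Delta^\star_\ell(t)=t\ge\alpha_\ell(t)$.

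**Lemma 1.** For $t\le T$,

$$\sum_\ell\rho_\ell\Delta_\ell(t)\le\sum_\ell\rho_\ell\alpha_\ell(t)+\beta(t)=Wt-\sum_{j:\,r_j\le t}w_j. \tag{1}$$

Moreover,

$$\frac12\,\mathbb E\sum_j\rho(j)\chi_jX_j^2\le V,\qquad \mathbb E\sum_{j\text{ useful}}\rho(j)\Big(Z_jI_j+\frac{I_j^2}2\Big)\le A^\star . \tag{2}$$

*Proof.* See Appendix A.

## III. Non-Preemptive Causal Transmission Policy

In this section there is one channel. Packet $j$ has a transmission time $D_j\sim\mathcal D_j$ with mean $\gamma_j$ and second moment $\nu_j<\infty$. Every marked packet will be delivered, so $X_j$ is known at time $g_j$.

> **Algorithm 1: policy $\pi_{np}$.**
>
> *Marking.* When packet $j$ is generated, let $\mathcal Q_j$ be the set of marked packets whose transmission has not started. Compute
> $$q_j=\rho(j)X_j\gamma_j+\sum_{k\in\mathcal Q_j}\min\{\rho(j)X_j\gamma_k,\;w_k\gamma_j\}.$$
> Mark $j$ if
> $$c_j+6W\nu_j+q_j\le\tfrac12\rho(j)X_j^2, \tag{3}$$
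> and discard it otherwise.
>
> *Scheduling.* Whenever the channel is free and marked packets are waiting, start one with the largest $w_k/\gamma_k$.

Packets generated at the same instant are tested in index order, before any transmission starts at that instant.

The quantity $q_j$ is the expected weighted delay that $j$ adds to the waiting queue, including its own service. The term $6W\nu_j$ pays for blocking. Since nothing is delivered during a transmission,

$$\text{the weighted age area over its first $y$ time units is at least } Wy^2/2. \tag{4}$$

This holds for every non-preemptive policy and whatever the future arrivals are. A causal policy can therefore price blocking in advance.

A transmission may run past the horizon. Let $\Gamma_T^+(\pi)$ be $\Gamma_T(\pi)$ plus the expected weighted age area from $T$ until the end of the transmission in progress at $T$, if any. For long-run averages we use the following condition.

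**Assumption 1.** $\kappa(h):=\inf_j\mathbb E[\min(D_j,h)^2]/\nu_j\to1$ as $h\to\infty$. For a random input, the infimum is over all distributions that can occur.

It holds if transmission times are uniformly bounded. It also holds if only finitely many distributions occur, each with finite variance.

**Theorem 1.** On one channel, for every input with finite second moments, every offline non-preemptive policy $\pi^\star$ and every $T>0$,

$$\Gamma_T(\pi_{np})\le42\,\Gamma_T^+(\pi^\star).$$

Under Assumption 1, $\Gamma(\pi_{np})\le42\,\Gamma(\pi^\star)$.

Let $P(t)$ be the right side of (1) for $t<T$, and let $P(t)=0$ for $t\ge T$. Define

$$J=\mathbb E\int_0^TP(t)\,dt,\qquad C=\mathbb E\sum_{j\text{ marked}}c_j,\qquad B=\frac W2\,\mathbb E\sum_{j\text{ marked}}\nu_j .$$

Let $B^\star$ be defined like $B$, with the sum over the packets that $\pi^\star$ starts before $T$. The proof has two steps. The first shows that $\pi^\star$ cannot be cheap when $V$ is large.

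**Lemma 2.** $V\le3A^\star+2B+2\sqrt{A^\star\big(C^\star+12B^\star+J+2\sqrt{B^\star J}\big)}$.

The second bounds the cost of $\pi_{np}$ by $V$.

**Lemma 3.** $\Gamma_T(\pi_{np})\le J+C$, and $J+C+5B\le\frac{13}6V$.

Lemmas 2 and 3 are proved in Appendices B and C.

*Proof of Theorem 1.* Put $O=C^\star+\max\{A^\star,B^\star\}$ and $y=(J+C)/O$. Combine the lemmas and cancel the terms in $B$, using $13/3\le5$. This gives

$$y\le\frac{13}2+\frac{13}3\sqrt{12+y+2\sqrt y}.$$

The right side divided by $y$ is decreasing in $y$. At $y=42$, the right side is less than $\frac{13}2+\frac{13}3\sqrt{67}<42$. Hence $\Gamma_T(\pi_{np})\le42\,O$.

The decision to start a packet is independent of its transmission time. So (4) gives $O\le\Gamma^+_T(\pi^\star)$, which proves the first claim. It also gives $\kappa(h)B^\star\le A_{T+h}(\pi^\star)$, and hence $O\le\Gamma_{T+h}(\pi^\star)/\kappa(h)$. Divide by $T$, let $T\to\infty$, and then let $h\to\infty$. ∎

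## IV. Preemptive Setting

A transmission may now be paused and resumed at no cost. It may also be restarted, which erases its progress, draws a new transmission time and costs $c_j$ again. Packet $j$ allows at most $n_j\in\{1,2,\dots,\infty\}$ fresh transmissions. The case $n_j=\infty$ is the model of [6], and $n_j=1$ describes a packet of fixed but unknown size. The distribution $\mathcal D_j$ is arbitrary on $(0,\infty]$.

There may be several channels, and packet $j$ is attached to a channel $m(j)$. Both $n_j$ and $m(j)$ are announced at $g_j$. An update that can use several channels is entered once for each, with the same generation time. Its copies have independent transmission times, possibly with different distributions and costs. Policies can thus choose a channel, replicate and cancel, but cannot move partial progress between channels.

**Definition 2.** A *mode* for packet $j$ is a finite sequence $u=(\tau_1,\dots,\tau_n)$ of finite timeouts, with $n\le n_j$. The $i$th fresh transmission is abandoned if it has not completed after receiving $\tau_i$ units of channel time. The mode ends at delivery or after the last timeout. If it uses channel time $S$, incurs cost $K$ and has delivery indicator $\chi$, its parameters are

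$$p_u=\mathbb E\chi,\qquad s_u=\mathbb ES,\qquad d_u=\mathbb E[S\chi],\qquad k_u=\mathbb EK .$$

The empty mode discards the packet.

### A. Reservation Policy $\pi_{pr}$

Each marked packet $j$ receives a mode $u_j$ and a *reserved time* $t_j\ge g_j$. At $g_j$ its timer is set to $t_j-g_j$. The timer runs down at unit rate, except while channel $m(j)$ carries a packet of larger index. The packet is *ready* from the expiry of its timer until its mode ends. Each channel serves its ready packet of largest index, and idles if it has none.

The *$j$th plan* is the schedule that would result if no packet after $j$ were marked. In this plan, packet $j$ occupies $[t_j,t_j+S_j)$, where $S_j$ is the channel time that its mode uses. Everything else on its channel is frozen during this block. Hence the delivery times $r_k^{(j)}$ in the $j$th plan satisfy

$$r_j^{(j)}=t_j+S_j,\qquad r_k^{(j)}=r_k^{(j-1)}+S_j\,\mathbf 1\{m(k)=m(j),\ r_k^{(j-1)}>t_j\}\quad(k<j). \tag{5}$$

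We use (5) only for packets with $\chi=1$, since the others have weight zero. For $t\ge g_j$, the weight that a reservation at $t$ would push back is

$$\beta_j(t)=\sum_{k<j:\ m(k)=m(j)}w_k\,\mathbf 1\{r_k^{(j-1)}>t\}.$$

Earlier packets may still be unfinished at $g_j$, so $X_j$ and $\beta_j$ need not be known then. Let $\mathcal F_j$ be the history observed when $j$ is considered, and put

$$a_j=\mathbb E[X_j\mid\mathcal F_j],\qquad b_j(t)=\mathbb E[\beta_j(t)\mid\mathcal F_j].$$

Both are determined by the announced distributions and the observed history. The function $b_j$ is bounded, nonincreasing and right-continuous. The *surplus* of mode $u$ with reserved time $t$ is

$$G_j(u,t)=\tfrac13\rho(j)\,p_u\,a_j^2-\Big[k_u+\rho(j)a_j\big(p_u(t-g_j)+d_u\big)+s_u\,b_j(t)\Big]. \tag{6}$$

The bracket is the expected transmission cost, plus the expected weighted delay of $j$, plus the expected weighted delay that $j$ imposes on others.

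> **Algorithm 2: policy $\pi_{pr}$.**
>
> *Marking.* When packet $j$ is generated, let $v_j=\sup_{u,\,t\ge g_j}G_j(u,t)\ge0$. If $v_j=0$, discard the packet. Otherwise mark it, and choose $u_j$ and $t_j$ with $G_j(u_j,t_j)\ge\frac{18}{19}v_j$.
>
> *Scheduling.* Each channel serves its ready packet of largest index, following that packet's mode.

By right-continuity, rational timeouts and reserved times suffice to approach the supremum. The choice can therefore be made deterministically and measurably.

**Theorem 2.** For any number of sources and channels, every input, every offline preemptive policy $\pi^\star$ and every $T>0$,

$$\Gamma_T(\pi_{pr})\le18\,A_T(\pi^\star)+\tfrac97\,C_T(\pi^\star).$$

In particular, $\Gamma_T(\pi_{pr})\le18\,\Gamma_T(\pi^\star)$ and $\Gamma(\pi_{pr})\le18\,\Gamma(\pi^\star)$.

The proof again has two steps.

**Lemma 4.** $V\le7A^\star+\frac12\big(C^\star+\mathbb E\Phi+\mathbb E\sum_jv_j\big)$.

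**Lemma 5.** $\Gamma_T(\pi_{pr})\le\frac53V$, and $\mathbb E\Phi+\frac{18}{19}\,\mathbb E\sum_jv_j\le\frac23V$.

Lemmas 4 and 5 are proved in Appendices D and E.

*Proof of Theorem 2.* Lemma 5 gives $\mathbb E\Phi+\mathbb E\sum_jv_j\le\frac{19}{27}V$. Lemma 4 then gives $V\le7A^\star+\frac12C^\star+\frac{19}{54}V$. Since $V$ is finite,

$$\Gamma_T(\pi_{pr})\le\frac53\cdot\frac{54}{35}\Big(7A^\star+\frac{C^\star}2\Big)=18A^\star+\frac97C^\star .\qquad∎$$

**Remark 2.** The obstacle identified in [6] is that a preemptive benchmark can spend far less than the mean service time on each delivery. We never bound that time from below. Instead, Lemma 4 uses the fact that whatever $\pi^\star$ does with one packet is a mixture of modes, each of which $\pi_{pr}$ has already evaluated.

**Remark 3.** With deterministic sizes, $a_j=X_j$, the function $b_j$ is an explicit step function, and the only mode worth using is one complete transmission. It then suffices to try $t=g_j$ and the planned delivery times. For general distributions, Algorithm 2 evaluates conditional expectations and solves a single-packet optimization. We make no claim about its running time in that case.

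## V. Limits of the Guarantees

This section shows that three restrictions in our theorems are necessary. Throughout, $\delta\in(0,1)$ is small. We use one elementary bound. If a source has $n$ deliveries in $[0,T]$ in expectation, the Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E\int_0^T\Delta_\ell(t)\,dt\ge\frac{T^2}{2(n+1)}. \tag{7}$$

**Example 1 (a non-preemptive policy cannot match a preemptive one).** Two sources with weights $1$ and $\delta$ each generate a packet at every multiple of $\delta$. Transmission is free, and transmission times are exponential with means $\delta$ and $1$, respectively.

A preemptive policy can give half of each period to the newest packet of each source. The success probabilities per period are $p_1=1-e^{-1/2}$ and $p_2=1-e^{-\delta/2}\ge p_1\delta$. The expected age of source $\ell$ is at most $\delta+\delta/p_\ell$, so the cost is at most $8\delta$.

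Without preemption, each transmission of source 2 causes an expected age area of at least $1$ for source 1. If these transmissions have rate $f$, then (7) shows that the cost is at least $f+\delta/(2f)\ge\sqrt{2\delta}$. The gap between the two models is therefore unbounded, even for exponential service.

The order $\sqrt\delta$ is attained without preemption. Repeat a cycle of $\lceil\delta^{-3/2}\rceil$ transmissions of source 1 and one of source 2, starting each at a generation instant with the packet just generated. The cycle length has mean $\Theta(\delta^{-1/2})$ and second moment $O(\delta^{-1})$. Source 1 accumulates expected area $O(1)$ per cycle, and source 2 has average age $O(\delta^{-1/2})$. The cost is $O(\sqrt\delta)$.

On this instance, both convex programs of [6] select the sources at rates $1/(2\delta)$ and $1/2$. Each selection of source 2 holds the channel for an exponential time of mean 1, so the policies of [6] cost at least $1/2$. Theorems 1 and 2 of the arXiv version of [6] would give ratios 4 and 6 here, so they do not hold as stated. Their proof bounds a packet's mean wait by the mean time between selections of its source. The interval that contains a given instant is length-biased, however, and its mean can be much larger.

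**Remark 4.** Suppose that all packets of some source $\ell$ share a distribution with infinite second moment. By (4) and (7), every non-preemptive policy on one channel has long-run cost at least $\frac12\sqrt{W\rho_\ell\,\mathbb E[\min(D,h)^2]}$ for every $h$, where $D$ has that distribution. Its cost is therefore infinite. So Theorem 1 covers every instance of the non-preemptive model of [6] that has a finite optimum.

**Example 2 (the benchmark must not see transmission times).** One source of weight 1 generates a packet of cost 1 at every multiple of $\delta$. A transmission takes time $\delta$ with probability $\delta$, and time $1/\delta$ otherwise. A policy that sees these times sends only the short packets, at a long-run cost of at most 3.

Now take any policy that does not see them, and let $h=\delta^{-1/2}$. For $t\ge h$, the age is below $h$ only if a short transmission started in $(t-h,t]$. The probability of this is at most $\delta$ times the expected number of starts in that interval. Integrating gives $A_T\ge h(T-h)-\delta h^2C_T$. Since $\delta h^2=1$, we get $\Gamma\ge\delta^{-1/2}$, with or without preemption.

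**Example 3 (Theorem 1 does not extend to two channels).** Split time into blocks of length $1/2$, and assign each block to one of two channels by an independent fair coin. Let $1/(2\delta)$ be an integer, and let transmission be free. Source 1 has weight 1 and generates a packet of size $\delta$ at every multiple of $\delta$, attached to the channel of the current block. Source 2 has weight $\delta$ and generates a packet of size 1 on each channel at every integer time.

An offline policy sends every packet of source 1. It sends source 2 on the unused channel whenever both blocks of a unit interval have the same channel. Its cost is at most $5\delta$.

Under a causal non-preemptive policy, each transmission of source 2 covers a block whose coin was unknown when the transmission began. With probability $1/2$, source 1 is shut out of that block and accumulates area at least $1/8$. No block is charged twice. By (7), if source 2 is sent at rate $f$, the cost is at least $f/16+\delta/(2f)\ge\sqrt{\delta/8}$. The ratio is unbounded.

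## VI. Conclusions

Weighted AoI plus transmission cost admits constant-competitive causal scheduling with arbitrary arrivals and independent, packet-dependent service times whose distributions are announced on arrival. The ratio is at most 18 with preemption, on any number of channels. It is at most 42 without preemption on one channel, under a second-moment tail condition. The best constants remain open. So does the question of whether the preemptive guarantee can be obtained with an index rule as simple as Algorithm 1.

## References

[1] S. Kaul, R. Yates and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[2] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

[3] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," *IEEE Trans. Mobile Comput.*, 2021.

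[4] Z. Zhao and I. Kadota, "Optimizing age of information without knowing the age of information," arXiv:2501.06688.

[5] Z. Zhao, V. Tripathi and I. Kadota, "Scheduling policies for age minimization in wireless networks with mixed update sizes," arXiv:2503.23658.

[6] K. Saurav and R. Vaze, "Scheduling to minimize age of information with multiple sources," arXiv:2204.02953.

[7] K. Saurav, "3-competitive policy for minimizing age of information in multi-source M/G/1 queuing model," arXiv:2201.03502.

[8] K. Saurav and R. Vaze, "Minimizing age of information under arbitrary arrival model with arbitrary packet size," arXiv:2205.03399.

[9] A. Li, Y. İnce and E. Uysal, "Taming the heavy tail: Age-optimal preemption," arXiv:2601.16624.

[10] A. Li, Y. İnce and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378.

[11] N. Akar, M. Moltafet, S. Ulukus, M. Codreanu and R. D. Yates, "Squeezing the most out of preemption for AoI minimization: Single-source case," arXiv:2607.19216.

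[12] Y.-H. Tseng and Y.-P. Hsu, "Online energy-efficient scheduling for timely information downloads in mobile networks," arXiv:1901.03137.

[13] S. Banerjee, R. Bhattacharjee and A. Sinha, "Fundamental limits of age-of-information in stationary and non-stationary environments," arXiv:2001.05471.

[14] N. Bansal and H.-L. Chan, "Weighted flow time does not admit O(1)-competitive algorithms," *SODA*, 2009.

[15] S. Anand, N. Garg and A. Kumar, "Resource augmentation for weighted flow-time explained by dual fitting," *SODA*, 2012.

[16] A. Gupta, A. Kumar and J. Li, "Non-preemptive flow-time minimization via rejections," *ICALP*, 2018.

[17] V. Gupta, B. Moseley, M. Uetz and Q. Xie, "Greed works: Online algorithms for unrelated machine stochastic scheduling," *Math. Oper. Res.*, 2020.

[18] W. E. Smith, "Various optimizers for single-stage production," *Naval Res. Logist. Quart.*, 1956.

[19] M. Luby, A. Sinclair and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inform. Process. Lett.*, 1993.

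[20] C. Kenyon and N. Schabanel, "The data broadcast problem with non-uniform transmission times," *Algorithmica*, 2003.

## Appendix A. Proof of Lemma 1

The gaps telescope, so $\alpha_\ell(t)=t-\sum\chi_jX_j$, where the sum is over the packets of source $\ell$ with $g_j\le t$. This gives the equality in (1).

Let $k$ be the packet of largest index that source $\ell$ has delivered by time $t$. The gaps of the packets it has delivered by then sum to at most $g_k=t-\Delta_\ell(t)$. If nothing has been delivered, both quantities are zero. This gives the inequality in (1).

For each $j$ with $\chi_j=1$, the virtual age of its source rises from $0$ to $X_j$ on $[g_j-X_j,g_j)$. These intervals are disjoint for each source, which proves the first part of (2). The second part follows by integrating $\Delta^\star_{\ell(j)}(t)=t-g_j$ over the intervals $\mathcal I_j$. ∎

## Appendix B. Proof of Lemma 2

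Let $M_j(t)$ be the sum of $\gamma_k$ over the packets that $\pi_{np}$ starts in $[g_j,t]$. Let $R(t)$ be the remaining duration of its transmission at time $t$, or zero if it is idle. Whether packet $k$ starts in $[g_j,t]$ is independent of $D_k$. Replacing each $\gamma_k$ by $D_k$ therefore gives

$$\mathbb EM_j(t)\le t-g_j+\mathbb ER(t). \tag{8}$$

A transmission of length $D$ contributes $D^2/2$ to $\int R$, so $W\int_0^T\mathbb ER(t)\,dt\le B$.

*Step 1: what a rejection implies.* Suppose $\pi^\star$ starts packet $j$ at time $t^\star_j<T$. Put

$$Y_j=c_j+6W\nu_j+\gamma_jP(t_j^\star).$$

Let $\lambda$ be the generation time of the last packet of source $\ell(j)$ marked by time $t_j^\star$, or $0$ if there is none. Put $e_j=(g_j-\lambda)_+$. We claim that

$$e_j\le2M_j(t_j^\star)+\sqrt{2Y_j/\rho(j)}. \tag{9}$$

Assume $e_j>0$. Then $j$ failed test (3), and $X_j=e_j\le\alpha_{\ell(j)}(t_j^\star)$. In $q_j$, bound the minimum by its first argument for the packets of $\mathcal Q_j$ that start by $t_j^\star$. Bound it by its second argument for the others, whose weights are all counted in $\beta(t_j^\star)$. This yields

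$$q_j\le\rho(j)e_jM_j(t_j^\star)+\gamma_j\big(\rho(j)e_j+\beta(t_j^\star)\big)\le\rho(j)e_jM_j(t_j^\star)+\gamma_jP(t_j^\star).$$

The failure of (3) now gives $e_j^2\le2e_jM_j(t_j^\star)+2Y_j/\rho(j)$, which implies (9).

*Step 2: integrating the virtual age.* If $j$ is useful and $t\in\mathcal I_j$, then $t\ge t_j^\star$, so

$$\alpha_{\ell(j)}(t)\le t-g_j+e_j\le\Delta^\star_{\ell(j)}(t)+2M_j(t)+\sqrt{2Y_j/\rho(j)}.$$

Condition on the run of $\pi^\star$ and apply (8), with $t-g_j=\Delta^\star_{\ell(j)}(t)$. Multiply by $\rho(j)$, integrate and sum. Using Cauchy–Schwarz and (2),

$$V\le3A^\star+2B+\mathbb E\sum_{j\text{ useful}}\sqrt{2\rho(j)Y_j}\;I_j\le3A^\star+2B+2\sqrt{A^\star\,\mathbb E\sum_jY_j}. \tag{10}$$

In the last sum, and in the rest of this appendix, $j$ ranges over the packets that $\pi^\star$ starts before $T$.

*Step 3: the total price.* Let $D_j^\star$ be the transmission time of $j$ in the run of $\pi^\star$. It is independent of $P$ and of whether and when $j$ is started. Hence

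$$\mathbb E\sum_jY_j\le C^\star+12B^\star+\mathbb E\sum_jD_j^\star P(t_j^\star).$$

The intervals $[t_j^\star,t_j^\star+D_j^\star)$ are disjoint. Let $P_j^-$ be the infimum of $P$ on the interval of packet $j$, and let $h_j=P(t_j^\star)-P_j^-$.

The function $P$ is nonnegative, starts and ends at zero, has slope $W$ between jumps on $[0,T)$, and jumps only downward. The total decrease of $P^2$ thus equals its total increase, which is $2W\int_0^TP$. Therefore

$$\sum_jh_j^2\le\sum_j\big(P(t_j^\star)^2-(P_j^-)^2\big)\le2W\int_0^TP .$$

We also have $\sum_jD_j^\star P_j^-\le\int_0^TP$ and $\mathbb E\sum_j(D_j^\star)^2=2B^\star/W$. By Cauchy–Schwarz,

$$\mathbb E\sum_jD_j^\star P(t_j^\star)\le J+\mathbb E\sum_jD_j^\star h_j\le J+\sqrt{\frac{2B^\star}W\cdot2WJ}=J+2\sqrt{B^\star J}.$$

Substituting in (10) proves the lemma. ∎

## Appendix C. Proof of Lemma 3

Sums in this appendix run over marked packets. By (1), $\Gamma_T(\pi_{np})\le J+C$ and $J\le V+\mathbb E\Phi$. Summing (3) and using (2) gives

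$$C+12B+\mathbb E\sum_jq_j\le V. \tag{11}$$

Let $R_j$ be the remaining duration at $g_j$ of a transmission that started before $g_j$, or zero if there is none. The channel never idles while $j$ waits, so

$$r_j-g_j=R_j+D_j+\sum_{k\text{ started while }j\text{ waits}}D_k .$$

Multiply by $w_j$ and take expectations. Each transmission time is independent of the history at its start, so $D_j$ and each $D_k$ can be replaced by their means.

If $k$ starts while $j$ waits, the scheduling rule gives $w_j\gamma_k=\min\{w_j\gamma_k,w_k\gamma_j\}$. The earlier of these two packets was waiting when the later one was marked, so this term appears in the later one's $q$. Each unordered pair arises at most once. Thus

$$\mathbb E\Phi\le\mathbb E\sum_jq_j+\mathbb E\sum_jw_jR_j. \tag{12}$$

To bound the last sum, fix a transmission of length $D$ and a source. Let $j_1,j_2,\dots$ be the packets of that source marked strictly inside the transmission. For $i\ge2$ we have $X_{j_i}=R_{j_{i-1}}-R_{j_i}$. Therefore

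$$\sum_iX_{j_i}R_{j_i}\le X_{j_1}D+\frac{D^2}2\le\frac{X_{j_1}^2}{12}+\frac72D^2 .$$

A packet plays the role of $j_1$ for at most one transmission. Multiply by the source's weight, sum over sources and transmissions, and use (2). This gives $\mathbb E\sum_jw_jR_j\le V/6+7B$. With (11) and (12),

$$J\le V+(V-C-12B)+V/6+7B,$$

which is the claim. ∎

## Appendix D. Proof of Lemma 4

We may assume $C^\star<\infty$.

*Step 1: reduction to single packets.* If $j$ is useful and $t\in\mathcal I_j$, then $\alpha_{\ell(j)}(t)\le X_j+\Delta^\star_{\ell(j)}(t)$. The two runs are independent, so $X_j$ may be replaced by $a_j$ in expectation:

$$V\le A^\star+\mathbb E\sum_{j\text{ useful}}\rho(j)a_jI_j .$$

For all $a,Z,I\ge0$,

$$aI\le6ZI+(a-6Z)_+I\le6\Big(ZI+\frac{I^2}2\Big)+\frac{(a-6Z)_+^2}{12}.$$

With (2), this gives

$$V\le7A^\star+\frac1{12}\,\mathbb E\sum_j\rho(j)(a_j-6Z_j)_+^2, \tag{13}$$

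where the sum now runs over all packets.

*Step 2: $\pi^\star$ treats each packet by a mixture of modes.* Let $k_j^\star$ be the expected cost that $\pi^\star$ spends on $j$ by time $T$. Let $\phi_j(t)$ be the probability that it is transmitting $j$ at time $t\le T$, and put $\phi_j(t)=0$ for $t>T$.

Fix $j$ and $z\ge0$. In the run of $\pi^\star$, fix its random choices and the service draws of all other packets. Consider the scenario in which no transmission of $j$ ever completes. Record the channel time given to each successive fresh transmission of $j$ up to time $\min(g_j+z,T)$.

These amounts form a mode, which does not depend on the service draws of $j$. The actual run agrees with the scenario until $j$ is delivered. So this mode delivers $j$ exactly when $Z_j\le z$, and it uses no more channel time or cost than $\pi^\star$ does. Averaging over what was fixed, its parameters satisfy

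$$p=\mathbb P(Z_j\le z),\qquad d\le zp,\qquad k\le k_j^\star,\qquad s\le\int_{g_j}^{g_j+z}\phi_j(t)\,dt. \tag{14}$$

*Step 3: comparison with the surplus.* Condition on $\mathcal F_j$. This fixes $a=a_j$, $b_j$ and $v_j$, and does not affect the run of $\pi^\star$. Define

$$Q_j=v_j+k_j^\star+\int_{g_j}^T\phi_j(t)\,b_j(t)\,dt .$$

The surplus (6) is linear in the parameters of the mode. Its average over the mixture in Step 2, with reserved time $g_j+z$, is therefore at most $v_j$. Using (14) and the monotonicity of $b_j$,

$$\rho(j)\,a\Big(\frac a3-2z\Big)\mathbb P(Z_j\le z)\le v_j+k_j^\star+s\,b_j(g_j+z)\le Q_j\qquad\text{for every }z\ge0 .$$

For $a>0$, it follows that

$$\rho(j)\,\mathbb E\big[(a-6Z_j)_+^2\mid\mathcal F_j\big]=\int_0^{a/6}12\,\rho(j)(a-6z)\,\mathbb P(Z_j\le z)\,dz\le\frac a6\cdot\frac{36\,Q_j}a=6Q_j. \tag{15}$$

For $a=0$, the left side is zero, so the same bound holds.

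*Step 4: summing the prices.* Let $\beta^{m}(t)$ be the part of $\beta(t)$ contributed by the packets on channel $m$. By (5), later reservations only postpone deliveries. Hence $\beta_j(t)\le\beta^{m(j)}(t)$ for $t\ge g_j$.

A channel carries one packet at a time, so $\sum_{j:\,m(j)=m}\phi_j(t)\le1$ for each $m$. Therefore

$$\sum_j\int_{g_j}^T\phi_j(t)\,\mathbb Eb_j(t)\,dt\le\sum_m\int_0^T\mathbb E\beta^m(t)\,dt\le\mathbb E\Phi .$$

Thus $\mathbb E\sum_jQ_j\le\mathbb E\sum_jv_j+C^\star+\mathbb E\Phi$. Combining this with (13) and (15) proves the lemma. ∎

## Appendix E. Proof of Lemma 5

Treat a discarded packet as having the empty mode, with $t_j=g_j$. Let $K_j$ be the cost incurred by the mode of packet $j$. Let $\Phi_j=\sum_{k\le j}w_k(r_k^{(j)}-g_k)$ be the weighted flow time of the $j$th plan. Then $\Phi_0=0$, and the last plan has weighted flow time $\Phi$. By (5),

$$\Phi_j-\Phi_{j-1}=\rho(j)X_j\chi_j\,(t_j-g_j+S_j)+S_j\,\beta_j(t_j).$$

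The quantities $X_j$ and $\beta_j$ depend only on the service draws of earlier packets. Given $\mathcal F_j$, the triple $(S_j,\chi_j,K_j)$ is independent of them and has the law of mode $u_j$. So $\mathbb E[\Phi_j-\Phi_{j-1}+K_j\mid\mathcal F_j]$ is exactly the bracket in (6) at $(u_j,t_j)$.

By the same independence and Jensen's inequality, $p_{u_j}a_j^2\le\mathbb E[\chi_jX_j^2\mid\mathcal F_j]$. The marking rule therefore gives

$$\mathbb E[\Phi_j-\Phi_{j-1}+K_j\mid\mathcal F_j]+\tfrac{18}{19}v_j\le\tfrac13\rho(j)\,\mathbb E[\chi_jX_j^2\mid\mathcal F_j].$$

Sum over $j$, take expectations and use (2):

$$\mathbb E\Phi+\mathbb E\sum_jK_j+\tfrac{18}{19}\,\mathbb E\sum_jv_j\le\tfrac23V .$$

This contains the second claim. By (1), it also gives

$$\Gamma_T(\pi_{pr})\le V+\mathbb E\Phi+\mathbb E\sum_jK_j\le\tfrac53V .\qquad∎$$
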